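# SPECTRAL ESTIMATION FOR GENERALIZED BRADLEY–TERRY MODELS ON SPARSE RANDOM SCHEDULES

Claude

*Autonomous unpublished manuscript*

Generalizations of the Bradley–Terry model contain one strength for each individual and a few parameters, such as a home-field advantage, that are common to all comparisons. When each individual is seen only a few times, maximum likelihood can be inconsistent for the common parameters. We show that they can instead be found by minimizing a Perron root. The method covers the Plackett–Luce model with covariates and the tie models of Rao–Kupper and Davidson. We assume bounded parameters, bounded nondegenerate covariates and an inhomogeneous Poisson schedule on $m$ individuals with bounded expected degrees. If an explicit spectral radius stays above 1, the estimator is $\sqrt m$-consistent and asymptotically normal, and it is computed, with consistent standard errors, in nearly linear time. For the Plackett–Luce model, and for Davidson's model with tie parameter at least 1, the value 1 is also the threshold below which every confidence set valid for all parameter values is unbounded with nonvanishing probability.

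*Key words and phrases.* Bradley–Terry model, incidental parameters, nonbacktracking walk, Perron root, Plackett–Luce model, ties.

**1. Introduction.** When $m$ teams meet in pairs and the host has an edge, a standard extension [Agresti (1990)] of the model of Bradley and Terry (1952) sets

$$P(i\text{ beats }j\text{ at home})=\frac{\theta\gamma_i}{\theta\gamma_i+\gamma_j}.\tag{1}$$

Each strength $\gamma_i$ belongs to one team, while $\theta$ is common to all games. Models for ties and for rankings with covariates have the same two kinds of parameters. Hunter (2004) showed that one minorization argument yields maximum likelihood algorithms for home-field, tie and ranking models. He ended by asking for standard errors that avoid large matrix inversions, and by considering how to dispense with the connectivity conditions, such as that of Ford (1957), on which the estimates depend.

These difficulties are most severe when there are many individuals and each is seen only a few times. Ford's condition then fails, and maximum likelihood suffers from the incidental parameter problem of Neyman and Scott (1948). For example, if disjoint pairs of teams play once at each home, the profile likelihood estimate in (1) converges to $\theta^2$.

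Dong, Han, Jiang and Xu (2024) characterize existence of the maximum likelihood estimator in the Plackett–Luce model with covariates, and prove its consistency when the number of comparisons per individual grows. Bias corrections such as those of Fernández-Val and Weidner (2016) also need growing degrees. Graham (2017) and Jochmans (2018) remove individual effects from related logit models by conditioning on cycles of length four, but a sparse random schedule has a bounded expected number of such cycles. Bonhomme and Dano (2023) characterize the moment restrictions that are free of individual effects in binary logit models on networks, leaving the analysis of estimators open. Dano, Honoré and Weidner (2025) study identification in these models.

This paper gives one estimator of the common parameters for home-field, tie and ranking models. For (1), form a matrix whose $(i,j)$ entry counts each home win of $i$ over $j$ with weight $e^{-\psi}$ and each away win with weight $e^{\psi}$. Whatever the strengths, the Perron root of the expected matrix is smallest at $\psi=\frac12\ln\theta$. We estimate this root by a power iteration and minimize it.

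On Poisson schedules with bounded expected degrees, and under the boundedness and nondegeneracy assumptions of Section 2, the resulting estimator is asymptotically normal at rate $\sqrt m$ whenever a spectral radius $R_m$ stays above 1. The estimate and its standard errors require a polylogarithmic number of passes through the data. No strength is estimated, no individual is deleted and no large matrix is inverted. The method needs no sufficient statistic for the strengths, which matters because win totals are not sufficient in the Plackett–Luce and Rao–Kupper models.

Several ingredients come from elsewhere. The symmetry of the Perron root is a version of the fluctuation symmetry of Lebowitz and Spohn (1999). Chen, Cheng and Fan (2021) and Bordenave, Coste and Nadakuditi (2023) exploit the accuracy of leading eigenvalues of nonsymmetric random matrices. Our count of self-intersecting walks follows Bordenave, Lelarge and Massoulié (2018). A threshold of the same Bhattacharyya type, and the idea of discarding paths with irregular weights, occur in the work of Ding, Wu, Xu and Yang (2021) on planted matchings.

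Section 2 presents the models and an identity that they share. Section 3 derives the algorithm, and Section 4 proves the limit theorem. Section 5 shows that, for the Plackett–Luce model and part of Davidson's model, $R_m=1$ is the threshold for separation of the data. Section 6 works out an example. The lemmas are proved in the Appendix.

**2. The models and a common identity.** Each participant $i$ in a comparison carries a covariate vector $x_i$, which may change from one comparison to the next. Put $\beta_i=\ln\gamma_i$ and $\lambda_i=\gamma_ie^{\alpha'x_i}$. Given the schedule and covariates, outcomes are independent and follow one of three models.

(PL) The participants are ranked $i_1,\dots,i_k$ with probability $\prod_t\lambda_{i_t}/(\lambda_{i_t}+\dots+\lambda_{i_k})$ [Plackett (1975)]. Model (1) is the case in which $k=2$ and $x_i$ indicates the host.

(RK) In a pair, $i$ beats $j$ with probability $\lambda_i/(\lambda_i+\theta\lambda_j)$, where $\theta>1$. If neither wins, they tie [Rao and Kupper (1967)].

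(D) In a pair, a win by $i$, a win by $j$ and a tie have probabilities proportional to $\lambda_i$, $\lambda_j$ and $\theta\sqrt{\lambda_i\lambda_j}$ [Davidson (1970)].

The common parameter $\phi\in\mathbb R^p$ is $\alpha$ in (PL). In the tie models it is $(\alpha,\ln\theta)$, and $\alpha$ may be absent.

We record an outcome as a collection of *arrows* $i\to j$, each with a label $u\in\mathbb R^p$ and a mass, as in Table 1.

TABLE 1. *Arrows from $i$ to $j$*

| Model | Drawn when | Label $u$ | Mass |
|---|---|---|---|
| (PL) | $i$ is ranked above $j$ | $x_i-x_j$ | 1 |
| (RK) | $i$ wins | $(x_i-x_j,\,-1)$ | 1/2 |
| (RK) | $i$ wins or ties | $(x_i-x_j,\,+1)$ | 1/2 |
| (D) | $i$ wins | $((x_i-x_j)/2,\,-1)$ | 1 |
| (D) | $i$ ties | $((x_i-x_j)/2,\,+1)$ | 1 |

In every comparison,

$$P(i\to j\text{ with label }u)=e^{b_i-b_j+\phi'u}\,P(j\to i\text{ with label }-u),\tag{2}$$

where $b=\beta$ in (PL) and (RK), and $b=\beta/2$ in (D). For (PL), this follows from internal consistency [Hunter (2004), Section 5], by which $i$ is ranked above $j$ with probability $\lambda_i/(\lambda_i+\lambda_j)$. For (RK), it says that $P(i\text{ wins or ties})/P(j\text{ wins})=\theta\lambda_i/\lambda_j$. For (D), it says that $P(\text{tie})/P(j\text{ wins})=\theta\sqrt{\lambda_i/\lambda_j}$.

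We let $m\to\infty$ with $p$ and a constant $B$ fixed. Everything else may vary with $m$.

ASSUMPTION 1. Comparisons have between 2 and $B$ participants. The numbers of comparisons on the different sets $e$ of individuals are independent Poisson variables with means at most $Bm^{1-|e|}$. Covariates of different comparisons are independent, with a law that may depend on $e$. The expected number of comparisons containing any given pair is at least $1/(Bm)$.

ASSUMPTION 2. The quantities $|\beta_i|$, $|\phi|$ and $|x_i|$ are at most $B$. If covariates are present, then for each pair the covariance matrix of $x_i-x_j$ in a comparison containing that pair is at least $I/B$. In (RK), $\theta\ge1+1/B$.

The rates and covariate laws are unknown and may be related to the strengths. For instance, strong teams may meet each other, or play at home, more often than weak ones.

Let $\mu_{ij}(du)$ be the expected total mass of arrows $i\to j$ with label in $du$, and define

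$$R_m=\text{spectral radius of }\Big[\int e^{-\phi'u/2}\,\mu_{ij}(du)\Big]_{i,j}.\tag{3}$$

By (2), this matrix is diagonally similar to a symmetric one. In (PL), the symmetric entry is the expected sum of $\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j)$ over the comparisons containing $i$ and $j$.

**3. Weighted walks and the algorithm.** Close to $R_m=1$, a few unusually heavy paths can dominate a power iteration. We suppress them by attaching a bounded counter to each path.

Fix an integer $q\ge1$. For $s,s'\in\{1,\dots,q\}^p$, let

$$M(u)_{ss'}=\mathbf 1\{s'-s=[\sqrt q\,u]\}+e^{-q},$$

where the brackets round each coordinate toward zero. Then $M(-u)=M(u)'$. We also allow a *plain* version, denoted by $q=0$, in which $M(u)$ is the scalar 1.

For a comparison $z$ and $\psi\in\mathbb R^p$, let $F_\psi(z)$ be the $m\times m$ block matrix with blocks

$$F_\psi(z)_{ij}=\sum_{\text{arrows }i\to j\text{ of }z}(\text{mass})\;e^{-\psi'u}M(u).$$

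The comparisons, with their covariates and outcomes, form a Poisson process whose intensity we call $\nu$. Put $K_\psi=\int F_\psi\,d\nu$, let $\rho(\psi)$ be its Perron root, and let $\psi^*=\phi/2$. Identity (2) gives

$$K_\psi=\Gamma K_{\phi-\psi}'\Gamma^{-1},\qquad\text{hence}\qquad\rho(\psi)=\rho(\phi-\psi),\tag{4}$$

where $\Gamma$ is diagonal with entries $e^{b_i}$. Thus $\nabla\rho(\psi^*)=0$ for all values of the strengths.

A *walk* of length $n$ is a sequence $(i_0,z_1,i_1,\dots,z_n,i_n)$ in which $i_{t-1}\ne i_t$ are participants of the observed comparison $z_t$, and $z_t\neq z_{t+1}$. Its weight is $\mathbf 1'F_\psi(z_1)_{i_0i_1}\cdots F_\psi(z_n)_{i_{n-1}i_n}\mathbf 1$. Let $S_n(\psi)$ be the total weight of all walks of length $n$. Starting from $y^{(0)}_{i,z}=\mathbf 1$, it is computed by

$$v^{(t)}_{i,z}=\sum_{j\in z,\,j\ne i}F_\psi(z)_{ij}\,y^{(t-1)}_{j,z},\qquad y^{(t)}_{i,z}=\sum_{z'\ni i}v^{(t)}_{i,z'}-v^{(t)}_{i,z},\qquad S_n=\sum_z\sum_{i\in z}\mathbf 1'v^{(n)}_{i,z}.\tag{5}$$

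Each step takes time proportional to the number of comparisons.

Put $L=\lceil(\ln m)^{3/2}\rceil$ and estimate $\ln\rho$ by $f=\ln S_{L+1}-\ln S_L$. The algorithm has three steps.

1. Find a point at which the log-convex function $S_L$ is at most twice its minimum over $|\psi|\le B$. A grid with mesh a small multiple of $1/L$ suffices.
2. From this point take $L$ Newton steps for the equation $\nabla f=0$. Call the result $\hat\psi$, and set $\hat\phi=2\hat\psi$ and $\hat H=\nabla^2f(\hat\psi)$.
3. Let $\mathcal A$ consist of all single comparisons and all unordered pairs of comparisons that share an individual. For $A\in\mathcal A$, let $S_n(A)$ be the weight of the walks that use $A$, in consecutive steps if $A$ is a pair, counted with multiplicity. Set

$$J_A=\nabla\Big[\frac{S_{L+1}(A)}{S_{L+1}}-\frac{S_L(A)}{S_L}\Big]_{\psi=\hat\psi},\qquad \hat V=\sum_{|A|=1}J_AJ_A'-\sum_{|A|=2}J_AJ_A',\qquad \hat\Omega=4\hat H^{-1}\hat V\hat H^{-1}.$$

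If a step is undefined, the output is arbitrary. Once (5) and its transpose have been run with their derivatives, each $J_A$ costs $O(L)$ operations. The expected size of $\mathcal A$ is $O(m)$. For fixed $B$, $p$ and $q$, the expected number of arithmetic operations is therefore $m(\ln m)^{O(1)}$, and only $p\times p$ matrices are inverted.

**4. Convergence properties of the estimator.** Our main result is the following.

THEOREM 1. *Consider* (PL), (RK) *or* (D) *under Assumptions* 1 *and* 2. *Suppose that $R_m\ge R$ for a constant $R>1$, and fix $q\ge q_0(B,p,R)$. Then the eigenvalues of $m\hat\Omega$ lie between two positive constants with probability tending to* 1, *and*

$$\hat\Omega^{-1/2}(\hat\phi-\phi)\longrightarrow N(0,I_p)\quad\textit{in distribution.}$$

*The same holds for $q=0$ if $R_m\ge R\,\omega$, where $\omega$ is the supremum of $F_{\psi^*}(z)_{ij}$ over possible comparisons and pairs.*

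The proof rests on three lemmas. They concern the expected matrix, the walks that meet themselves, and the fluctuations of walks through distinct comparisons. Throughout, $m$ is large, and $c$ and $C$ are positive constants that do not depend on $m$. We often omit the argument $\psi$, and we write $\sigma_n=\mathbf 1'K^n\mathbf 1$.

LEMMA 1. *Fix $q$ and suppose that Assumptions* 1 *and* 2 *hold. There are $\tau<1$ and a cube $\mathcal N$ of fixed size, centered at $\psi^*$, on which the following statements hold uniformly.*

(a) *We have $c\le\rho\le C$. The entries of $K^n$ are at most $C\rho^n/m$ for $n\ge1$ and at least $c\rho^n/m$ for $n\ge2$. There are positive vectors $\mathbf l,\mathbf r$ such that*

$$\rho^{-n}K^n\mathbf 1-\mathbf r,\qquad\rho^{-n}(K')^n\mathbf 1-\mathbf l,\qquad\rho^{-n}\sigma_n/(\mathbf l'\mathbf r)-1$$

*are entrywise $O(\tau^n)$, as are their derivatives of each fixed order. The functions $\ln\rho$ and $\ln(\mathbf l'\mathbf r/m)$, and the entries of $\mathbf l$ and $\mathbf r$, are bounded together with their derivatives of each fixed order.*

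(b) *We have $\nabla^2\ln\rho\ge cI$, so $\psi^*$ minimizes $\rho$.*

(c) *Under either hypothesis of Theorem* 1, *there is $\zeta<1$ such that every product of $n$ blocks $F(z)_{ij}$ has entries at most $C(\zeta\rho)^n$.*

Read a walk from left to right, regarding all participants of a comparison as seen once it has been used. A *repeat* occurs for each participant of a newly used comparison $z_t$, other than $i_{t-1}$, who has already been seen. A walk without repeats is *clean*. The comparisons of a clean walk are distinct, and two of them intersect only if they are consecutive. Let $\Delta_n$ be the total weight of the walks of length $n$ that are not clean.

LEMMA 2. *Under the hypotheses of Theorem* 1, *there is an event $\mathcal T$ with probability tending to* 1 *such that $E[\Delta_n;\mathcal T]\le m^{o(1)}\rho^n$, uniformly in $n\le L+1$ and $\psi\in\mathcal N$.*

We use the following facts about Poisson processes and their multiple Wiener–Itô integrals $I_k$, for bounded kernels [Last and Penrose (2018); Last, Penrose, Schulte and Thäle (2014)].

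- The expected sum of a function over $n$-tuples of distinct points is its $\nu^n$-integral. If the function also depends on the remaining points, these are replaced by an independent copy of the process (Mecke's formula).
- The sum of $h$ over $n$-tuples of distinct points equals $\sum_{T\subset\{1,\dots,n\}}I_{|T|}(h_T)$, where $h_T$ integrates out the arguments outside $T$.
- Integrals of different orders are orthogonal, and $EI_k(h)^2=\sum_\pi\int h\,(h\circ\pi)\,d\nu^k$, the sum being over permutations of the arguments. Adding a point $z$ changes $I_k(h)$ by $kI_{k-1}(\tilde h(z,\cdot))$, where $\tilde h$ is the symmetrization of $h$.
- A product of two such integrals is a finite sum of multiple integrals whose kernels arise by identifying arguments of the two kernels and integrating out some of them. A joint cumulant is a finite sum of $\nu$-integrals of the product of the kernels, with arguments identified so as to link all the factors.

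Divide the positions $1,\dots,k$ into $\kappa$ consecutive runs, and put

$$g(z_1,\dots,z_k)=\rho^{-k}\prod_{\text{runs}}\mathbf 1'\Big[\prod_{t\in\text{run}}F(z_t)\Big]\mathbf 1.$$

When there is one run we write $g_k$.

LEMMA 3. *Under the hypotheses of Theorem* 1, *if $k\le L+1$, $\psi\in\mathcal N$ and $|h|\le g$, then $EI_k(h)^2\le(Cmk^2)^\kappa\zeta^k$.*

PROOF OF THEOREM 1. Write $\tilde O(m^{-a})$ for a quantity that is $O_P(m^{-a+\varepsilon})$ for every $\varepsilon>0$. Let $n\in\{L,L+1\}$.

*Uniform approximation.* Let $P_n$ be the sum of $F(z_1)\cdots F(z_n)$ over tuples of distinct comparisons. Then $EP_n=K^n$ and $0\le S_n-\mathbf 1'P_n\mathbf 1\le\Delta_n$. Expand

$$X_n=\mathbf 1'P_n\mathbf 1/\sigma_n-1$$

in multiple integrals. The kernel belonging to a nonempty set $T$ is obtained by replacing each factor outside $T$ by $K$. If $T$ consists of $\kappa$ maximal runs, Lemma 1(a) bounds this kernel by $(C/m)^\kappa g$.

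The numerator and denominator of the kernel are positive mixtures of functions $e^{-\psi'u}$ with $|u|\le CL$. Differentiating $j$ times therefore multiplies the bound by $O(L^j)$. There are at most $(L+2)^{2\kappa}$ sets with $\kappa$ runs. By Lemma 3, for $X_n$ and each of its derivatives,

$$\text{the terms with one run have }L^2\text{ norm at most }L^C/\sqrt m,\text{ and the rest at most }L^C/m.\tag{6}$$

Similarly, derivatives of order $j$ of $\Delta_n$ and of $S_n-\mathbf 1'P_n\mathbf 1$ are $O(L^j)\Delta_n$.

The supremum of a smooth function on $\mathcal N$ is at most a constant times the sum of the $L^1(\mathcal N)$ norms of its derivatives of order at most $p$. Hence (6) and Lemma 2 give, uniformly on $\mathcal N$ and for derivatives up to order three,

$$X_n=\tilde O(m^{-1/2}),\qquad \Delta_n/\sigma_n=\tilde O(m^{-1}),\qquad S_n/\sigma_n=1+X_n+\tilde O(m^{-1}).\tag{7}$$

Since $\tau^L$ is smaller than every power of $1/m$, it follows that $f-\ln\rho\to0$ in probability in $C^3(\mathcal N)$. By (4), it also follows that

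$$\nabla f(\psi^*)=U+\tilde O(m^{-1}),\qquad U=\nabla(X_{L+1}-X_L)(\psi^*).\tag{8}$$

*The leading term.* The one-run terms of order $k$ in $X_n$ have total kernel

$$\sigma_n^{-1}\sum_{s+t=n-k}\mathbf 1'K^sF(z_1)\cdots F(z_k)K^t\mathbf 1.$$

For $k\le L$, match the summand $(s,t)$ for $n=L$ with the summand $(s,t+1)$ for $n=L+1$ if $s\le t$, and with $(s+1,t)$ otherwise. The index that changes is at least $(L-k)/2$. So are both indices of the one unmatched summand.

By Lemma 1(a), the gradient of the difference of the two kernels is thus $h_k/m$, up to an error bounded by $CL^2\tau^{(L-k)/2}g_k/m$, where

$$h_k=m\nabla\Big[\frac{\mathbf l'F(z_1)\cdots F(z_k)\mathbf r}{\rho^k\,\mathbf l'\mathbf r}\Big]_{\psi=\psi^*},\qquad|h_k|\le Ckg_k.$$

By Lemma 3, these errors and the term of order $L+1$ contribute less than every power of $1/m$. With (6), we obtain

$$\Big\|U-\frac1m\sum_{k\le L}I_k(h_k)\Big\|_2\le\frac{L^C}{m},\qquad E|I_k(h_k)|^2\le Cmk^4\zeta^k.\tag{9}$$

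*Normality.* Let $\Sigma_m=m^{-1}\sum_{k\le L}\operatorname{Cov}I_k(h_k)$ and $H=\nabla^2\ln\rho(\psi^*)$. By (9), $\Sigma_m$ is bounded.

For a lower bound, vary $\phi$ while keeping the strengths and the law of the schedule fixed. The derivative of $\ln\rho$ with respect to $\phi$ is $\int(\mathbf l'F\mathbf r)(\rho\,\mathbf l'\mathbf r)^{-1}\dot\ell\,d\nu$, where $\dot\ell(z)$ is the score of one comparison. This score is bounded by Assumption 2. The equation $\nabla_\psi\ln\rho=0$ holds at $\psi=\phi/2$ for every $\phi$, and differentiating it gives

$$\tfrac12H+\frac1m\int h_1\dot\ell'\,d\nu=0.$$

The Cauchy–Schwarz inequality and Lemma 1(b) now give $\Sigma_m\ge m^{-1}\int h_1h_1'\,d\nu\ge cI$.

Fix $k_0$ and put $U_0=m^{-1}\sum_{k\le k_0}I_k(h_k)$. Each $h_k$ is bounded and vanishes unless its comparisons form a connected family, two comparisons being adjacent if they share an individual. By Assumption 1, the connected families of any fixed size have measure $O(m)$. The cumulants of order $j$ of $\sqrt m\,U_0$ are therefore $O(m^{1-j/2})$. So $\sqrt m\,U_0$ is asymptotically normal along any subsequence on which its covariance converges. Letting $k_0\to\infty$ and using (9) gives $\Sigma_m^{-1/2}\sqrt m\,U\to N(0,I_p)$.

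By (7), the convex function $L^{-1}\ln(S_L/m)$ differs from $\ln\rho$ by $o_P(1)$ uniformly on $\mathcal N$. Lemma 1(b) then places the point found in step 1 within $o_P(1)$ of $\psi^*$. With probability tending to 1, $f$ is strongly convex on $\mathcal N$ with bounded third derivatives, and Newton's method comes within $2^{-L}$ of its stationary point. Taylor expansion and (8) give

$$\hat\phi-\phi=-2H^{-1}U+o_P(m^{-1/2}),\qquad\hat H=H+o_P(1).\tag{10}$$

*Standard errors.* It remains to prove that $m\hat V-\Sigma_m\to0$ in probability. For a statistic $G$, let $D_zG$ be $G$ minus its value with $z$ deleted, and let $D_{\{z,z'\}}=D_zD_{z'}$. Define $V(G)$ like $\hat V$, with $D_AG$ in place of $J_A$. If $G_k$ is the component of order $k$ of $G$, Mecke's formula gives

$$E\sum_{A\in\mathcal A}|D_AG|^2\le\sum_kk^2E|G_k|^2.\tag{11}$$

The quantity $\sigma_nD_AX_n$ is the weight of the walks through distinct comparisons that contain $A$. Clean walks contribute equally to it and to $S_n(A)$. By (7), the remaining walks contribute $\tilde O(m^{-1})$ to $\sum_A|J_A-D_AU|$, since each affects $O(L^2)$ sets $A$.

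For clean walks, replacing $S_n$ by $\sigma_n$ and $\hat\psi$ by $\psi^*$ changes $J_A$ by at most $\tilde O(m^{-1/2})(D_AX_L+D_AX_{L+1})$, uniformly in $A$. By (6) and (11),

$$\sum_A|J_A-D_AU|^2=\tilde O(m^{-2}).$$

Together with (9), (11) and the Cauchy–Schwarz inequality, this shows that $m\hat V-mV(U_0)\to0$ in probability as first $m\to\infty$ and then $k_0\to\infty$.

Let $e_k$ be the number of intersecting pairs among $z_1,\dots,z_k$. Mecke's formula gives

$$m^2EV(U_0)=\sum_{k\le k_0}k!\int(k-e_k)\,\tilde h_k\tilde h_k'\,d\nu^k.$$

On the support of $\tilde h_k$ we have $e_k=k-1$, except on a set of measure $O(1)$. Hence $m^2EV(U_0)=m^2\operatorname{Cov}U_0+O(1)$.

Finally, the product formula expresses $m^2V(U_0)$ as a finite sum of multiple integrals whose kernels are partial integrals of bounded functions supported on connected families. Two connected families with a common member form a connected family, so each term of positive order has variance $O(m)$. Thus $mV(U_0)-m\operatorname{Cov}U_0\to0$ in probability. Letting $k_0\to\infty$ proves the claim, and (10) completes the proof. $\square$

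**5. The threshold.** Say that the data are *separated* in direction $a\ne0$ if there are numbers $c_i$ with $a'u+c_i-c_j\ge0$ for every arrow $i\to j$ with label $u$. Separation is *strict* if all these inequalities are strict. By the shortest-path criterion for systems of difference inequalities, separation holds exactly when the sum of $a'u$ around every cycle of arrows is nonnegative. Strict separation holds exactly when every such sum is positive. Candès and Sur (2020) found a separation threshold for logistic regression with Gaussian covariates; here it is governed by $R_m$.

Fix $\varepsilon\in(0,1)$. Call a nonrandomized confidence set for $\phi$ *valid* if, given the schedule and covariates, it has coverage at least $1-\varepsilon$ for all values of $\phi$ and the strengths.

THEOREM 2. *Suppose that Assumptions* 1 *and* 2 *hold.*

(a) *Let $R_m\ge R>1$ in any of the three models. With probability tending to* 1, *the data are not separated in any direction. There is a valid confidence set that is bounded on this event.*

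(b) *Let $R_m\le R<1$ in* (PL), *or in* (D) *with $\theta\ge1$. With probability bounded away from* 0, *the data are strictly separated, the likelihood has no maximizer and every valid confidence set is unbounded.*

Part (b) uses one more lemma.

LEMMA 4. *Under the hypotheses of Theorem* 2(b), *there is $a\neq0$, with positive last coordinate in* (D), *such that the data are strictly separated in direction $a$ with probability at least $c$.*

PROOF OF THEOREM 2. (a) Take $q\ge q_0$ and expand $\operatorname{tr}P_L/\operatorname{tr}K^L-1$ as we expanded $X_n$, reading runs cyclically. Here $\operatorname{tr}K^L$ is of order $\rho^L$. A proper subset with $\kappa$ runs again has kernel at most $(C/m)^\kappa g$. The full set has kernel at most $Cg_L$, and its contribution is negligible by Lemma 3. The argument for (7) gives $\operatorname{tr}P_L/\operatorname{tr}K^L\to1$ in probability, uniformly on $\mathcal N$.

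By Lemma 1(b), with probability tending to 1, $\operatorname{tr}P_L$ is larger everywhere on the boundary of $\mathcal N$ than at $\psi^*$. Separation in direction $a$ would make $\operatorname{tr}P_L$ nonincreasing in that direction, so there is no separation.

Let $Y$ be the number of possible outcomes of the whole schedule. The set of $\phi$ at which the profile likelihood is at least $\varepsilon/Y$ is valid, because outcomes of probability below $\varepsilon/Y$ have total probability at most $\varepsilon$.

By (2), the likelihood is at most $e^{b_i-b_j+\phi'u}$ for each observed arrow. Averaging these exponents around a cycle bounds the profile log-likelihood by $\phi'\bar u$, where $\bar u$ is the mean label of the cycle. Without separation, the minimum of $\phi'\bar u$ over simple cycles is negative on the unit sphere. The confidence set is then bounded.

(b) On the event of Lemma 4, take $\phi=ta$ and $b_i=tc_i$, and let $t\to\infty$. In (PL), $\lambda_i/\lambda_j\to\infty$ whenever $i$ was ranked above $j$. In (D), an observed tie becomes infinitely more likely than either win. An observed win becomes infinitely more likely than a tie, and hence than a loss, since $P(\text{tie})^2=\theta^2P(\text{win})P(\text{loss})$ and $\theta\ge1$.

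The probability of the observed data thus tends to 1, a value it never attains. Once it exceeds $\varepsilon$, every valid set computed from these data must contain $ta$. $\square$

**6. An example.** Suppose that strengths are equal, opponents are chosen uniformly and each individual takes part in $d$ comparisons on average. The estimator does not use this information. Table 2 gives the limit of (3).

TABLE 2. *The spectral radius under equal strengths*

| Model | $\lim R_m$ |
|---|---|
| Model (1), host chosen by a fair coin | $d\sqrt\theta/(1+\theta)$ |
| (RK) without covariates | $d\sqrt\theta/(1+\theta)$ |
| (D) without covariates | $2d\sqrt\theta/(2+\theta)$ |
| (PL) with $k$ participants, at $\alpha=0$ | $d(k-1)/2$ |

For example, with a home advantage of $\theta=1.5$, Theorem 1 applies at $d=2.05$ games per team.

In model (1) with $\theta\ge1$, the plain version applies when $d>1+\theta$, and its variance is explicit. Here $\mathbf l=\mathbf r=\mathbf 1$ and $\rho(\psi)=R_m\cosh(\psi-\psi^*)$, so $H=1$. On a chain of $k$ wins with label sum $s$, we have $h_k=-R_m^{-k}se^{-\psi^*s}$. With squared weights, one step has limiting total mass $d/2$ and mean label $-\delta$, where $\delta=(\theta-1)/(\theta+1)$. Putting $y=(1+\theta)^2/(2d\theta)$, we find that the limiting variance of $\sqrt m(\hat\phi-\phi)$ is

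$$4\sum_{k\ge1}y^k\big[k(1-\delta^2)+k^2\delta^2\big]=4y\,\frac{1-y+2\delta^2y}{(1-y)^3}.\tag{12}$$

If all strengths were known, the efficient variance would be $4y$. Table 3 compares the two.

TABLE 3. *Ratio of limiting standard deviations at $\theta=1.5$, computed from* (12)

| Games per team | 4 | 6 | 10 | 20 | 40 |
|---|---|---|---|---|---|
| Ratio | 2.18 | 1.56 | 1.28 | 1.12 | 1.06 |

**7. Discussion.** Apart from regularity, the only property of the models used in Theorem 1 is the identity (2). Home-field, tie and ranking models can therefore be fitted by the same program, and only the table of arrows changes.

Several questions remain. We do not claim that $\hat\phi$ is efficient. The counter size $q_0$ given by the proof grows as $R\downarrow1$, and the constants then become large, so the plain version is the natural one to use when its condition holds. The proof needs schedules with few short cycles, and it does not cover leagues made of small, tightly knit divisions.

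Theorem 2(b) concerns confidence sets valid for all parameter values. It does not rule out estimation below the threshold when a bound on the strengths is known, and we have not determined the best rate there. We also leave open the critical case $R_m\to1$, and the converse for (RK) and for (D) with $\theta<1$.

## APPENDIX

Assumption 1 implies that

$$\nu\{z:z\text{ contains }j\text{ specified individuals}\}\le Cm^{1-j}.\tag{13}$$

PROOF OF LEMMA 1. (a) The diagonal blocks of $K$ vanish and all its other entries are of order $1/m$. Hence all entries of $K^2$ are of order $1/m$. It follows that $c\le\rho\le C$, that each Perron vector has entries of comparable size, and that the stated bounds on $K^n$ hold.

Conjugating $K/\rho$ by its right Perron vector gives a stochastic matrix whose square has entries at least $c/m$. By Doeblin's theorem, $\rho^{-n}K^n$ converges to its rank-one spectral projection at a uniform geometric rate in the $\ell^\infty$ operator norm. The same holds for $K'$.

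The maps $\psi\mapsto K_\psi$ and $\psi\mapsto K'_\psi$ are entire, and are bounded in this norm on bounded sets, uniformly in $m$. Perturbation theory for an isolated simple eigenvalue [Kato (1966)] extends the eigenvalue, the projection and the geometric bound analytically to a complex neighborhood of $\psi^*$ of fixed size. Define $\mathbf r$ and $\mathbf l$ as the limits in the statement. Then $\mathbf l'\mathbf r=\lim\rho^{-2n}\sigma_{2n}$, which is of order $m$. Cauchy's estimates give the assertions about derivatives.

(b) The Hessian of the logarithm of a nonzero entry of $K$ is the covariance of $u$ under a law comparable to the normalized measure $\mu_{ij}$. Every arrow in Table 1 has conditional probability at least $c$, so Assumption 2 makes this covariance at least $cI$. Thus $e^{-c|\psi|^2/2}K_\psi$ has log-convex entries, and its Perron root is log-convex [Kingman (1961)].

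(c) In this part $C_0$ depends only on $B$ and $p$. For $q\ge1$, let $\eta_s=\exp(\psi^{*\prime}s/\sqrt q)$. The arrows from $i$ to $j$ in one comparison have total mass at most 1. Hence

$$F_{\psi^*}(z)_{ij}\,\eta\le\omega_q\,\eta,\qquad\omega_q=e^{C_0/\sqrt q}+q^pe^{-q+C_0\sqrt q}.$$

Products of $n$ blocks therefore have entries at most $C\omega_q^n$, and $\omega_q\to1$ as $q\to\infty$.

By (4), $\Gamma^{-1/2}K_{\psi^*}\Gamma^{1/2}$ is symmetric. Evaluate its Rayleigh quotient at $v\otimes\mathbf 1$, where $v$ is the Perron vector of the symmetric form of (3). Since $\mathbf 1'M(u)\mathbf 1\ge q^p(1-C_0/\sqrt q)$, we get $\rho(\psi^*)\ge R_m(1-C_0/\sqrt q)$. For large $q$, the ratio $\omega_q/\rho(\psi^*)$ is thus at most a constant less than 1.

For $q=0$, the same is true of $\omega/\rho(\psi^*)$ by hypothesis. In both cases, moving from $\psi^*$ to $\psi$ multiplies each block by at most $e^{C_0|\psi-\psi^*|}$ and does not decrease $\rho$. Shrinking $\mathcal N$ finishes the proof. $\square$

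PROOF OF LEMMA 2. Form the incidence graph that joins each comparison to its participants, and put $n_0=\lceil(\ln m)^{3/4}\rceil$. Let $\mathcal T$ be the event that no ball of radius $2n_0$ contains two distinct cycles.

If $\mathcal T$ fails, there is a connected subgraph with $O(n_0)$ vertices, minimum degree 2 and one more edge than vertices. There are $n_0^{O(1)}$ possible shapes. By (13), each occurs at most $C^{n_0}/m$ times in expectation. Hence $P(\mathcal T)\to1$.

Call a step *fresh* if it uses a new comparison without a repeat, *defective* if it uses a new comparison with a repeat, and *old* otherwise. After a fresh step, the current individual belongs to only one used comparison, so the next step cannot be old. Every maximal stretch of old steps therefore follows a defective step.

Apply Mecke's formula to the distinct comparisons of the walk, and integrate them from last to first. Given the preceding part of the walk, the following bounds hold.

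- A stretch of $s$ fresh steps contributes at most $C\rho^s$, by Lemma 1(a).
- A defective step with $j$ repeats contributes at most $(CL/m)^j$, by (13).
- A stretch of $s$ old steps contributes at most $m^{o(1)}\rho^s$ when the graph explored so far satisfies the condition defining $\mathcal T$.

To verify the last bound, cut the stretch into pieces of at most $n_0$ steps. Each piece has at most $CL$ possible endpoints. In a graph with at most one cycle, at most two nonbacktracking paths have given endpoints and a given length. There are thus at most $(CL)^{1+(L+1)/n_0}=m^{o(1)}$ possible stretches, each of weight at most $C\rho^s$ by Lemma 1(c).

For a walk with $\chi$ repeats, there are at most $(L+2)^{2\chi}$ ways to place the repeats and choose the lengths of the old stretches. Summing over the starting individual gives

$$E[\Delta_n;\mathcal T]\le Cm\rho^n\sum_{\chi\ge1}\big(m^{-1+o(1)}\big)^\chi=m^{o(1)}\rho^n.\qquad\square$$

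PROOF OF LEMMA 3. Let $N$ be the number of reorderings of $(z_1,\dots,z_k)$ at which $g>0$. The isometry and the inequality $2ab\le a^2+b^2$ give

$$EI_k(h)^2\le\int g^2N\,d\nu^k.$$

Expand one factor $g$ as a sum over $\kappa$-tuples of walks, and read the walks one after another. Let $\chi$ count their repeats, including starting individuals that have already been seen. As in the preceding proof, but with no old steps, the tuples with $\chi$ repeats contribute at most $(Cm)^\kappa(CL^2/m)^\chi$ to $\int g\,d\nu^k$.

Fix such a tuple. Consecutive comparisons in a run share exactly one individual, except in at most $\chi$ places. Hence at most $B^{2\kappa+\chi}$ tuples of walks use the same comparisons in the same order. By Lemma 1(c), the second factor $g$ is at most $C^{\kappa+\chi}\zeta^k$.

An individual who is repeated $j\ge1$ times belongs to at most $2j+2$ of the comparisons. All but $4\chi$ comparisons therefore intersect only their neighbors in their own run. In any reordering with $g>0$, consecutive comparisons in each run must intersect. Such a reordering is determined by the first two comparisons of each run and the successors of the exceptional comparisons. Thus $N\le k^{2\kappa+4\chi}$, and

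$$EI_k(h)^2\le(Cmk^2)^\kappa\zeta^k\sum_{\chi\ge0}(CL^6/m)^\chi.$$

The sum is at most 2 for large $m$. $\square$

PROOF OF LEMMA 4. Take $q=0$. By Lemma 1(a), we may choose a nonzero $a\in\mathcal N$ with $\rho(a)\le\rho_1$ for a constant $\rho_1<1$. In (D), its last coordinate can be made positive because $\ln\theta\ge0$. All weights below are evaluated at $\psi=a$. Call a path or cycle of arrows *bad* if its sum of $a'u$ is nonpositive, so that its weight is at least 1.

A shortest bad cycle visits no individual twice. Nor do two cyclically consecutive arrows of it come from one comparison. In (PL), such arrows could be merged into one with the sum of their labels. In (D), they would be the two arrows of a tie, which form a cycle with positive sum. If the cycle has more than $L$ arrows, averaging shows that it contains a bad path of length $L$. It therefore suffices to exclude the following walks, each passing through distinct individuals:

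(i) bad paths of length $L$;

(ii) bad cycles of length at most $L$ that reuse a comparison, but never in cyclically consecutive steps;

(iii) bad cycles through distinct comparisons.

Such a walk with $\chi$ repeats has at most $2\chi$ old steps. Indeed, the first step of each old stretch follows a defective step. The individual joining two consecutive old steps has not been visited before but lies in two used comparisons, so it has been repeated.

Each old step has at most $CL$ choices and weight at most $C$. The count in Lemma 2 therefore bounds the expected weight at length $n\le L$ by $Cm\rho_1^n(L^C/m)^\chi$. For (i), the total is $O(m\rho_1^L)=o(1)$.

A cycle of type (ii) traces a closed trail in the incidence graph that visits some vertex twice. The explored graph then has cycle rank at least 2, and this rank equals $\chi$. So the total for (ii) is also $o(1)$.

For (iii), fix a cyclic sequence of $n\ge2$ individuals. The probability that it carries such a cycle is at most the product of the corresponding entries of $K$, which is less than $1/2$. These probabilities sum to at most $\sum_n\operatorname{tr}K^n\le C\sum_n\rho_1^n\le C$.

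Decreasing events of a Poisson process are positively correlated [the Harris–FKG inequality; Last and Penrose (2018)]. With probability at least $e^{-2C}$, there is thus no cycle of type (iii). With probability at least $e^{-2C}-o(1)$, there is no bad cycle at all. $\square$
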